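\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem*{gue}{GUE hypothesis}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\newcommand*\der{\mathop{}\!\mathrm{d}}

\title{\Large On the fine statistics of the Riemann zeta function\\ and its derivative under the GUE hypothesis}
\author{Claude}
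\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selberg's central limit theorem describes $\log\zeta(1/2+it)$ after division by $\sqrt{\log\log T}$, so it gives no information on densities, signs or phases. Here we determine these assuming only the GUE hypothesis, that the rescaled ordinates of the zeros converge in law to the sine process. Neither the Riemann hypothesis nor a rate of convergence is needed. Under this assumption we prove Selberg's conjecture that, for $a\neq0$, three quarters of the non-trivial solutions of $\zeta(s)=a$ lie to the left of the critical line and one quarter to the right. Under the same assumption, Hardy's function is positive half of the time, Gram's law holds with frequency $0.661\ldots$, the phase of $\zeta'(\rho)$ is equidistributed, and the densities of the normalised real and imaginary parts of $\log\zeta(1/2+it)$ converge in $L^1$ to the Gaussian. The central step is to show that the hypothesis places $\log\zeta(1/2+it)$, with no normalisation, within $o(1)$ in probability of a Gaussian variable independent of the limiting sine process.
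\end{abstract}

\section{Introduction}
\subsection{Background}

Write $\rho=\beta+i\gamma$ for the non-trivial zeros of the Riemann zeta function, listed with multiplicity, and $N(t)$ for the number with $0<\gamma\le t$. Let $\theta$ be the Riemann--Siegel theta function, so that Hardy's function $Z(t)=e^{i\theta(t)}\zeta(1/2+it)$ is real for real $t$. When $t>0$ is not an ordinate, the usual branch of the logarithm is
\begin{equation}\label{eq:lambda}
\Lambda(t)=\log\zeta(1/2+it)=\log|Z(t)|+i\pi S(t),\qquad S(t)=N(t)-1-\frac{\theta(t)}{\pi}.
\end{equation}
Throughout, $\tau$ is uniform on $[T,2T]$, and
\[
L=\log\log T,\qquad \ell=\frac{\log T}{2\pi}.
\]
There are $(1+o(1))T\ell$ ordinates in $(T,2T]$. Selberg's central limit theorem~\cite{sel46,sel92,tsa84} states that
\begin{equation}\label{eq:clt}
\frac{\Lambda(\tau)}{\sqrt L}\xrightarrow[T\to\infty]{d}\cN_\CC(0,1),
\end{equation}
the limit having independent real and imaginary parts of variance $1/2$. Hejhal~\cite{hej89} obtained a corresponding theorem for $\log|\zeta'(\rho)|$, assuming the Riemann hypothesis and a condition on the spacing of the zeros.

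The analogue of \eqref{eq:clt} for the characteristic polynomial of a random unitary matrix is due to Keating and Snaith~\cite{ks00}. In that setting the moment generating function is explicit, and one can study the density itself. Bailey and Ortiz~\cite{bo25} follow the densities of the real and imaginary parts of the logarithm, both for the polynomial and for its derivative at an eigenvalue, from the central limit regime out to large deviations. They conjecture the same behaviour for $\zeta$ and $\zeta'$. For the tail probabilities of $\log|\zeta|$, the Gaussian part of this picture was predicted by Radziwi\l\l~\cite{rad11} and has recently been established~\cite{asy26}. The conjecture on densities asks for much finer information. Already at the bottom of its range it says that, for fixed $x>0$,
\begin{equation}\label{eq:bo}
\mathfrak p_T(x)\longrightarrow\frac{e^{-x^2/2}}{\sqrt{2\pi}},
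\end{equation}
where $\mathfrak p_T$ is the density of $\RE\Lambda(\tau)/\sqrt{L/2}$.

The difficulty is one of resolution. Proofs of \eqref{eq:clt} replace $\Lambda(\tau)$ by a sum over primes, and the zeros near $\tau$ leave an error of order one. This error disappears on division by $\sqrt L$, but it could in principle push the values of $\Lambda(\tau)$ towards a lattice. Local limit theorems at bounded scale have been deduced from uniform versions of the Keating--Snaith conjecture for complex moments~\cite{kn12,dkn15}.

Several older problems are decided at this same scale. By \eqref{eq:lambda}, the sign of $Z(t)$ is $(-1)^{N(t)+1}$. Gonek and Ivi\'c~\cite{gi17} conjecture that each sign occurs half of the time. They prove that each occurs a positive proportion of the time, and obtain the lower bound $0.32909$ from the Riemann hypothesis and the pair correlation conjecture.

Next, the Gram points $g_j$ are defined by $\theta(g_j)=\pi j$. Gram's law is the tendency of $(g_j,g_{j+1}]$ to contain exactly one ordinate. Odlyzko~\cite{odl92} predicted its frequency by combining random matrix statistics with the further supposition that a Gram interval behaves like any other interval of the same length.

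Finally, for $a\ne0$ the \emph{$a$-points} are the solutions $\beta_a+i\gamma_a$ of $\zeta(s)=a$ with $\beta_a>0$. There are $(1+o(1))T\ell$ of them with $T<\gamma_a\le2T$, and they cluster about the critical line~\cite{lev75}. Selberg showed, on the Riemann hypothesis, that half of them lie to its left at distances of order $\sqrt L/\log T$, and that the other half lie much closer. He conjectured~\cite{sel92} that this second half divides evenly, so that three quarters of all $a$-points are on the left and one quarter on the right. See Lester~\cite{les15}, who proves under a spacing hypothesis that a vanishing proportion lie on the line itself. The derivative enters here because a zero $\rho$ at which $|\zeta'(\rho)|/\log T$ is large typically has an $a$-point near $\rho+a/\zeta'(\rho)$. The side on which this point falls depends on $\arg\zeta'(\rho)$ modulo $2\pi$.

We show that these problems are governed by the standard conjecture on the local statistics of the zeros~\cite{mon73,odl92}, in its purely qualitative form. Set
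\[
x_\rho=\ell(\gamma-\tau),\qquad \cX_T=\sum_\rho\delta_{x_\rho}.
\]
Let $\cX$ be the sine process, the determinantal point process on $\RR$ with kernel $K(x-y)$, where $K(x)=\sin(\pi x)/(\pi x)$. Locally finite configurations form a Polish space under vague convergence, and we fix a metric $d$ for it.

\begin{gue}
As $T\to\infty$, the process $\cX_T$ converges in law to $\cX$.
\end{gue}

This is implied by the convergence of all correlation functions, and it refers only to the ordinates. It concerns boundedly many mean spacings at a time, whereas the variance of $\Lambda(\tau)$ is accumulated over all scales between $1/\log T$ and $1$.

\subsection{Results}

The sine process is the zero set of the random entire function
\begin{equation}\label{eq:xi}
\xi(z)=\lim_{R\to\infty}\prod_{x\in\cX,\ |x|\le R}\Big(1-\frac zx\Big),
\end{equation}
introduced, up to an exponential factor, by Chhaibi, Najnudel and Nikeghbali~\cite{cnn17}. The convergence is almost surely locally uniform; see also~\cite[Section 3]{nn26}. Let $W_T$ be a complex Gaussian variable with density
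\[
G_T(z)=\frac{1}{\pi L}e^{-|z|^2/L}.
\]
Our first result removes the normalisation from \eqref{eq:clt}.

\begin{theorem}\label{thm1}
Assume the GUE hypothesis. For each $T$ one can construct $\tau$, $\cX$ and $W_T$ on a common probability space, with $\cX$ and $W_T$ independent, so that as $T\to\infty$
\[
\log\zeta(1/2+i\tau)-W_T\longrightarrow0\qquad\text{and}\qquad d(\cX_T,\cX)\longrightarrow0
\]
in probability. Moreover, for every fixed $H>0$, in probability,
\begin{equation}\label{eq:function}
\sup_{|z|\le H}\Big|e^{-W_T}\zeta\Big(\frac12+i\tau+\frac{iz}{\ell}\Big)-e^{-i\pi z}\xi(z)\Big|\longrightarrow0.
\end{equation}
\end{theorem}

The conclusion contains the GUE hypothesis, so the two are equivalent. From it we obtain \eqref{eq:bo} in the mean, together with its counterpart for the imaginary part.

\begin{theorem}\label{thm2}
Assume the GUE hypothesis. Let $\mathfrak p_T$ and $\mathfrak q_T$ be the densities of $\RE\Lambda(\tau)/\sqrt{L/2}$ and $\IM\Lambda(\tau)/\sqrt{L/2}$. Then as $T\to\infty$
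\[
\int_\RR\Big|\mathfrak p_T(x)-\frac{e^{-x^2/2}}{\sqrt{2\pi}}\Big|\der x\longrightarrow0,\qquad
\int_\RR\Big|\mathfrak q_T(x)-\frac{e^{-x^2/2}}{\sqrt{2\pi}}\Big|\der x\longrightarrow0.
\]
\end{theorem}

Equivalently, each part of Selberg's theorem holds in total variation, so the Gaussian approximation is valid for arbitrary Borel sets depending on $T$. For example, under the hypothesis $|\zeta(1/2+it)|$ obeys Benford's law. Kontorovich and Miller~\cite{km05} proved such a law slightly to the right of the critical line.

We next consider the derivative. Call a zero \emph{regular} if its ordinate occurs only once in the list of zeros. Since $\rho$ and $1-\overline\rho$ have the same ordinate, a regular zero is simple and lies on the critical line. For such a zero put
\[
\log\zeta'(\rho)=\lim_{\delta\downarrow0}\big(\log\zeta(\rho+\delta)-\log\delta\big).
\]

\begin{theorem}\label{thm3}
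Assume the GUE hypothesis. As $T\to\infty$, uniformly over $1$-Lipschitz functions $F:\CC\to[-1,1]$,
\[
\frac1{T\ell}\sum_{\substack{T<\gamma\le2T\\ \rho\ \mathrm{regular}}}F\big(\log\zeta'(\rho)-\log\log T\big)=\EE F(W_T)+o(1).
\]
In particular, for a regular zero drawn uniformly from those with $T<\gamma\le2T$, the pair
\[
\Big(\frac{\log\zeta'(\rho)-\log\log T}{\sqrt L},\ \frac{\zeta'(\rho)}{|\zeta'(\rho)|}\Big)
\]
converges in law to $\cN_\CC(0,1)$ and an independent uniform point of the unit circle.
\end{theorem}

The Gaussian limit of the imaginary part corresponds to Theorem 1.4 of~\cite{bo25}. For a numerical study of the argument of $\zeta'(\rho)$, see Stopple~\cite{sto20}. The remaining two theorems concern the three problems described above.

\begin{theorem}\label{thm4}
Assume the GUE hypothesis, and let $T\to\infty$.
\begin{enumerate}
\item[(i)] The set of $t\in[T,2T]$ with $Z(t)>0$ has measure $(1/2+o(1))T$. Moreover, suppose that $U=U(T)=o(T)$ and $U\log T\to\infty$. Then for all $t\in[T,2T]$ outside a set of measure $o(T)$, the function $Z$ is positive on a proportion $1/2+o(1)$ of $[t,t+U]$.
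\item[(ii)] Among the Gram points $g_j\in(T,2T]$, the proportion with $(-1)^jZ(g_j)>0$ tends to $1/2$. For each fixed $m\ge0$, the proportion for which $(g_j,g_{j+1}]$ contains exactly $m$ ordinates tends to $\PP(\cX(0,1]=m)$.
\end{enumerate}
\end{theorem}

Here $\cX(0,1]$ is the number of points of $\cX$ in $(0,1]$. For $m=1$ the limit is the value $0.661\ldots$ predicted in~\cite{odl92}.

\begin{theorem}\label{thm5}
Assume the GUE hypothesis and fix $a\in\CC\setminus\{0\}$. Among the $a$-points with $T<\gamma_a\le2T$, the proportions with $\beta_a<1/2$, $\beta_a=1/2$ and $\beta_a>1/2$ tend to $3/4$, $0$ and $1/4$ respectively. Furthermore, for each fixed $y\ge0$,
\begin{equation}\label{eq:distance}
\frac1{T\ell}\,\#\Big\{T<\gamma_a\le2T:\ 0<\beta_a-\frac12<\frac{e^{-y\sqrt{L/2}}}{\log T}\Big\}\longrightarrow\frac12\int_y^\infty e^{-x^2/2}\frac{\der x}{\sqrt{2\pi}}.
\end{equation}
\end{theorem}

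\begin{rem}
The convergence of $\mathfrak p_T$ in Theorem~\ref{thm2} cannot be uniform, since $\mathfrak p_T$ is unbounded near the level of each local maximum of $|Z|$ in $(T,2T)$. Nor can the two parts converge jointly in total variation, since the law of $\Lambda(\tau)$ is carried by finitely many curves.
\end{rem}

\begin{rem}
All five theorems are conditional. We prove \eqref{eq:bo} in $L^1$, and hence in measure, but not at a prescribed point $x$. We also do not reach the part of the conjecture of~\cite{bo25} in which $x\to\infty$, or the local limit theorem for a fixed set considered in~\cite{kn12,dkn15}. Those statements concern events of probability tending to zero, for which our argument gives no relative error.
\end{rem}

\section{Proofs}\label{sec:proofs}

The zeros near $\tau$ do not determine $\Lambda(\tau)$, but they essentially determine the increments
\[
c_T(h)=\Lambda(\tau+h/\ell)-\Lambda(\tau).
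\]
Since $\tau+h/\ell$ has nearly the same law as $\tau$, the law of $\Lambda(\tau)$ is close to a mixture of translates of the occupation measure of $c_T$ on an interval $[0,H]$. If this occupation measure is typically flat at some scale, then so is the mixture, however the translation depends on it. We prove flatness at bounded scales using the sine process (Lemma~\ref{lem:fine}), and at all larger scales using the primes (Lemma~\ref{lem:coarse}). The first argument is in the spirit of Furstenberg's work on skew products~\cite{fur61}. The second uses the fact that small primes are frozen on short intervals, which is familiar from work on local maxima of $\zeta$ such as~\cite{abbrs19}.

We need two classical unconditional estimates. Put $P_y(t)=\sum_{p\le y}p^{-1/2-it}$. Then
\begin{equation}\label{eq:selberg}
\frac1T\int_{T/2}^{4T}|\Lambda(t)-P_y(t)|^2\der t\ll\log\frac{2\log T}{\log y},\qquad 2\le y\le T.
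\end{equation}
For $y$ a small fixed power of $T$ this is due to Selberg~\cite{sel46,sel92}; see~\cite[Chapter 5]{tsa84} for a proof that includes the real part. Other values of $y$ follow from the mean value theorem for Dirichlet polynomials. Taking $y=T$ and using the mean value theorem again gives
\begin{equation}\label{eq:increment}
\EE|c_T(h)|^2\ll1+\sum_{p\le T}\frac{|p^{-ih/\ell}-1|^2}{p}\ll\log(2+|h|),\qquad |h|\le\ell^2.
\end{equation}
The second estimate is Selberg's density theorem~\cite{sel46}: uniformly for $\sigma\ge1/2$, the number of zeros with $\beta>\sigma$ and $0<\gamma\le T$ is $O(T^{1-(\sigma-1/2)/4}\log T)$. Integrating over $\sigma$,
\begin{equation}\label{eq:density}
\sum_{0<\gamma\le T}|\beta-1/2|\ll T.
\end{equation}
We also use that the sine process is simple, stationary with intensity one, and mixing under translations~\cite{sos00}.

\subsection{Proof of Theorem~\ref{thm1}}

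Write $\cX^h$ for the configuration $\cX$ translated by $-h$. Thus $\cX_T^h$ is the configuration obtained on replacing $\tau$ by $\tau+h/\ell$. Define
\[
\xi_T(z)=\frac{Z(\tau+z/\ell)}{Z(\tau)},\qquad c(h)=c(h;\cX)=\log|\xi(h)|+i\pi\big(\cX(0,h]-h\big)\quad(h\ge0).
\]
For fixed $0\le h\le h'$ we have, almost surely,
\begin{equation}\label{eq:cocycle}
c(h';\cX)-c(h;\cX)=c(h'-h;\cX^h).
\end{equation}
For the imaginary parts this is clear. For the real parts, the truncations given by \eqref{eq:xi} differ only through points within $h$ of $\pm R$, whose contribution is $O_{h,h'}(1/R)$ in mean. By Stirling's formula, uniformly for bounded $z$,
\begin{equation}\label{eq:theta}
\theta(\tau+z/\ell)-\theta(\tau)=\pi z+o(1).
\end{equation}

The first lemma is essentially known. See Sodin~\cite{sod18} under the Riemann hypothesis, and~\cite{nn26} for closely related statements without it. We include a proof of the form we need.

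\begin{lem}\label{lem:local}
Suppose that $\tau$ and $\cX$ are coupled so that $d(\cX_T,\cX)\to0$ in probability. Then for fixed $H>0$ and $h\ge0$, in probability,
\[
\sup_{|z|\le H}|\xi_T(z)-\xi(z)|\longrightarrow0,\qquad c_T(h)-c(h)\longrightarrow0.
\]
\end{lem}

\begin{proof}
In the unit disc about $\tau$, the function $Z$ is Riemann's $\Xi$-function multiplied by a non-vanishing factor whose logarithmic derivative is $O(1)$. The Hadamard product for the even function $\Xi$ therefore gives, uniformly for $|z|\le H$,
\[
\xi_T(z)=(1+o(1))\lim_{R'\to\infty}\prod_{|x_\rho|\le R'}\Big(1-\frac z{z_\rho}\Big),\qquad z_\rho=x_\rho-i\ell(\beta-1/2).
\]
Centring the truncation at $\tau$ rather than $0$ does not affect the limit, because it alters $O_T(\log R')$ factors, each equal to $1+O_{T,H}(1/R')$.

Fix $R\ge2H+2$. Since $|z_\rho^{-1}-x_\rho^{-1}|\le\ell|\beta-1/2|x_\rho^{-2}$, the logarithm of the product over $|x_\rho|>R$ is
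\begin{equation}\label{eq:tail}
-z\sum_{|x_\rho|>R}\frac1{x_\rho}+O_H\bigg(\sum_{|x_\rho|>R}\frac{1+\ell|\beta-1/2|}{x_\rho^2}\bigg),
\end{equation}
the first sum being taken symmetrically. For each zero, $\EE[x_\rho^{-2}\one_{|x_\rho|>R}]\le2/(RT\ell)$. By \eqref{eq:density}, the zeros with $|\gamma|\le3T$ contribute $O(1/R)$ to the mean of the second sum. The other zeros contribute $O(1/T)$.

For the first sum, extend $N$ to an odd function and put $D(r)=N(\tau+r/\ell)+N(\tau-r/\ell)-2N(\tau)$. By partial summation the sum is almost surely
\[
-\frac{D(R)}R+\int_R^\infty\frac{D(r)}{r^2}\der r.
\]
Write $N(t)=\frac t{2\pi}\log\frac{|t|}{2\pi e}+E(t)$. The first term contributes to $D(r)$ the amount
\[
\frac\tau{2\pi}\big((1+s)\log(1+s)+(1-s)\log|1-s|\big),\qquad s=\frac r{\ell\tau}.
\]
The bracket is $O(\min(s^2,\log(2+s)))$, so this contributes $O(1/\ell)$ to the sum. Next, $E(t)=S(t)+O(1)$ for $t\ge1$, and $E(t)\ll\log(2+|t|)$ for all $t$. Hence the contribution of $E$ to $D(r)$ is $O(\sqrt{\log r})$ in mean for $R\le r\le\ell^2$, by \eqref{eq:increment}, and is $O(\log(T+r))$ for $r>\ell^2$. Altogether, the supremum of the modulus of \eqref{eq:tail} over $|z|\le H$ has mean $O_H(\sqrt{\log R}/R)+o(1)$.

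Because $\cX$ is simple, with probability tending to one every zero with $|x_\rho|\le R$ is regular, so that $z_\rho=x_\rho$. The product $\prod_{|x|\le R}(1-z/x)$ depends continuously on the configuration wherever there is no point at $0$ or $\pm R$. Letting $T\to\infty$ and then $R\to\infty$ proves the first assertion. The second follows from \eqref{eq:lambda} and \eqref{eq:theta}, since almost surely neither $0$ nor $h$ is a point of $\cX$.
\end{proof}

We now study the increments $c(h)$. For $\omega,z\in\CC$ write $\langle\omega,z\rangle=\RE(\overline\omega z)$, and let $\|\omega\|$ be the distance from $\omega$ to $2i\ZZ$. This set of frequencies is exceptional because $\cX(0,h]$ is an integer. Let $\cE$ be the linear span of the functionals
\[
\cX\longmapsto\exp\Big(i\sum_{x\in\cX}\phi(x)\Big),
\]
with $\phi$ real, continuous and compactly supported. The members of $\cE$ are bounded and continuous. They form an algebra which contains the constants, is closed under conjugation, and generates the Borel $\sigma$-field. Hence $\cE$ is dense in $L^1$ of the law of $\cX$.

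\begin{lem}\label{lem:decay}
For each $U>0$ there is $b>0$ with the following property. If $f_1,f_2\in\cE$, then uniformly for $h\ge1$ and $|\RE\omega|\le U$,
\[
\EE\big[f_1(\cX)f_2(\cX^h)e^{i\langle\omega,c(h)\rangle}\big]\ll_{f_1,f_2,U}h^{-b\|\omega\|^2}.
\]
\end{lem}

Precise asymptotics for related Toeplitz determinants are given in~\cite{ck15}. For an upper bound it is enough to use the inequality behind Anderson's orthogonality catastrophe~\cite{and67,gkm14}.

\begin{proof}
Let $\psi$ be measurable, of modulus one, and equal to $1$ outside a bounded set. We first show that
\begin{equation}\label{eq:anderson}
\Big|\EE\prod_{x\in\cX}\psi(x)\Big|\le\exp\Big(-\frac14\iint|\psi(x)-\psi(y)|^2K(x-y)^2\der x\der y\Big).
\end{equation}
Let $\sK$ be the orthogonal projection on $L^2(\RR)$ with kernel $K(x-y)$. The operator $\sK(\psi-1)\sK$ is trace class, and the expectation is the Fredholm determinant of $\mathsf A=\sK\psi\sK$ acting on the range of $\sK$. On that space $\mathsf A^*\mathsf A=I-\mathsf B^*\mathsf B$, where $\mathsf B=(I-\sK)\psi\sK$. Thus $|\det\mathsf A|^2\le\exp(-\|\mathsf B\|_{\mathrm{HS}}^2)$. The commutator $\psi\sK-\sK\psi$ is the difference of $\mathsf B$ and its transpose $\sK\psi(I-\sK)$, and these two operators are orthogonal in the Hilbert--Schmidt inner product. The double integral in \eqref{eq:anderson} therefore equals $2\|\mathsf B\|_{\mathrm{HS}}^2$, which proves the inequality.

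By linearity we may take $f_1,f_2$ to be the exponentials attached to functions $\phi_1,\phi_2$, supported in $[-A,A]$ say. Write $\omega=u+iv$. The modulus of the expectation in the lemma has period $2$ in $v$, so we may assume that $|v|\le1$, and then $\|\omega\|=|\omega|$. We may also assume that $h$ is large. By bounded convergence, this modulus is the limit as $R\to\infty$ of the left side of \eqref{eq:anderson}, where $\psi=1$ outside $[-R,R]$ and
\[
\psi(x)=\exp\Big(i\phi_1(x)+i\phi_2(x-h)+iu\log\Big|1-\frac hx\Big|+i\pi v\one_{(0,h]}(x)\Big),\qquad |x|\le R.
\]
For $A<|x|\le\sqrt h$ we have
\[
\psi(x)=h^{iu}|x|^{-iu}e^{i\pi v\one_{x>0}}+O(|u|h^{-1/2}).
\]

Let $\Omega=\{(s,t):1\le s\le2,\ 3\le|t|\le4\}$, and let $A<r\le\sqrt h/4$. On substituting $(x,y)=(rs,rt)$, we see that the part of the double integral in \eqref{eq:anderson} over $r\Omega$ is at least a positive absolute constant times
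\begin{equation}\label{eq:block}
\iint_\Omega q(s,t)\big(1-\cos(2\pi r(s-t))\big)\der s\der t-O(u^2/h),
\end{equation}
where
\[
q(s,t)=4\sin^2\Big(\frac{u\log|t/s|+\pi v\one_{t<0}}2\Big).
\]
The integral $\iint_\Omega q$ is continuous in $\omega$. It vanishes only at $\omega=0$, since the part $t>0$ forces $u=0$ and the part $t<0$ then forces $v=0$. Near $\omega=0$ it is asymptotic to a positive definite quadratic form. Hence $\iint_\Omega q\gg_U|\omega|^2$. Both $q$ and $\partial q/\partial s$ are $O(|\omega|^2)$, so after an integration by parts in $s$ the cosine contributes $O(|\omega|^2/r)$.

It follows that \eqref{eq:block} is $\gg_U|\omega|^2$ once $r$ exceeds a constant depending on $A$ and $U$. As $r$ runs over powers of $2$, the regions $r\Omega$ are essentially disjoint. The double integral is therefore $\gg_U|\omega|^2(\log h-O_{A,U}(1))$, and the lemma follows from \eqref{eq:anderson}.
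\end{proof}

For a complex measure $\nu$ on $\CC$ put $\widehat\nu(\omega)=\int e^{i\langle\omega,z\rangle}\der\nu(z)$. We identify functions with measures through area measure. If $k$ is a Schwartz function and $r>0$, then
\begin{equation}\label{eq:smoothing}
\|\nu*k\|_1\ll r\,\|\widehat\nu\,\widehat k\|_2+\frac1{r^2}\iint\big(|z|^2+|z'|^2\big)|k(z)|\der z\der|\nu|(z').
\end{equation}
Indeed, on the disc of radius $r$ one applies the Cauchy--Schwarz inequality and Plancherel's theorem, and outside it Chebyshev's inequality.

Let $\mu_T$ be the law of $\Lambda(\tau)$. For a bounded measurable function $f$ of configurations, define the complex measure
\[
\mu_T^f(B)=\EE\big[f(\cX_T)\one_{\Lambda(\tau)\in B}\big].
\]

\begin{lem}\label{lem:fine}
Assume the GUE hypothesis. Let $f\in\cE$, and let $k$ be a Schwartz function on $\CC$ such that $\widehat k$ has compact support. If $\EE f(\cX)=0$ or $\widehat k(0)=0$, then $\|\mu_T^f*k\|_1\to0$ as $T\to\infty$.
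\end{lem}

\begin{proof}
Implied constants may depend on $f$ and $k$. For $H\ge2$ set
\[
J_H(\omega)=\EE\Big|\frac1H\int_0^Hf(\cX^h)e^{i\langle\omega,c(h)\rangle}\der h\Big|^2.
\]
We claim that
\begin{equation}\label{eq:claim}
\log H\int_\CC|\widehat k(\omega)|^2J_H(\omega)\der\omega\longrightarrow0\qquad(H\to\infty).
\end{equation}

Expand the square, and apply \eqref{eq:cocycle}, stationarity and Lemma~\ref{lem:decay}. After decreasing $b$ so that $b\|\omega\|^2\le1/2$ on the support of $\widehat k$, we find on that support that
\begin{equation}\label{eq:dominate}
J_H(\omega)\ll\frac1H\int_0^Hh^{-b\|\omega\|^2}\der h\ll H^{-b\|\omega\|^2}.
\end{equation}
Next fix $B\ge2$, and cut $[0,H]$ into intervals of length $B$ and one shorter interval. By \eqref{eq:cocycle}, stationarity and Minkowski's inequality,
\[
J_H(\omega)^{1/2}\le J_B(\omega)^{1/2}+O(B/H).
\]
The function $J_B$ is continuous. So for fixed $j\in\ZZ$ and $\eta\in\CC$,
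\begin{equation}\label{eq:pointwise}
\limsup_{H\to\infty}J_H\Big(2ij+\frac\eta{\sqrt{\log H}}\Big)\le J_B(2ij)=\EE\Big|\frac1B\int_0^Bf(\cX^h)e^{-2\pi ijh}\der h\Big|^2.
\end{equation}
Because $\cX$ is mixing, the right side tends to zero as $B\to\infty$, provided that $j\ne0$ or $\EE f(\cX)=0$.

Only finitely many of the strips $|\IM\omega-2j|\le1$ meet the support of $\widehat k$. In each of them substitute $\omega=2ij+\eta/\sqrt{\log H}$, which absorbs the factor $\log H$ in \eqref{eq:claim}. By \eqref{eq:dominate}, the new integrand is $O(e^{-b|\eta|^2})$. It tends to zero pointwise, either by \eqref{eq:pointwise} or because $j=0$ and $\widehat k(0)=0$. This proves \eqref{eq:claim}.

Now fix $H$ and consider the random measure
\[
\nu=\frac1H\int_0^Hf(\cX_T^h)\,\delta_{c_T(h)}\der h.
\]
For $0\le h\le H$, the laws of $\tau$ and $\tau+h/\ell$ differ by $O(H/T)$ in total variation. Therefore
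\[
(\mu_T^f*k)(z)=\EE\big[(\nu*k)(z-\Lambda(\tau))\big]
\]
up to an error of $L^1$ norm $o(1)$. Translation preserves the $L^1$ norm, so $\|\mu_T^f*k\|_1\le\EE\|\nu*k\|_1+o(1)$.

The GUE hypothesis provides a coupling as in Lemma~\ref{lem:local}. Expanding the square and using bounded convergence, we deduce that $\EE|\widehat\nu(\omega)|^2\to J_H(\omega)$ for each $\omega$. Apply \eqref{eq:smoothing} with $r=A\sqrt{\log H}$, and use \eqref{eq:increment} for its last term. This yields
\[
\limsup_{T\to\infty}\|\mu_T^f*k\|_1\ll A\Big(\log H\int_\CC|\widehat k|^2J_H\der\omega\Big)^{1/2}+\frac1{A^2}.
\]
Let $H\to\infty$, and then $A\to\infty$.
\end{proof}

Lemma~\ref{lem:fine} allows us to pass between any two fixed scales. The next two lemmas, which are unconditional, lead from a large fixed scale up to $\sqrt L$. The first is the usual comparison with independent phases; compare~\cite{tsa84,les15}. We write $\mathrm J_0$ for the Bessel function, which satisfies $0\le\mathrm J_0(x)\le e^{-x^2/4}$ for $|x|\le2$.

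\begin{lem}\label{lem:primes}
Let $m\ge1$ be an integer with $y=T^{1/(8m)}\ge16$. Suppose that $|b_p|\le2$ for all primes $p\le y$, and that $\sum_{p\le y}|b_p|^2/p\le m/2$. Then
\[
\EE\exp\Big(i\RE\sum_{p\le y}\frac{b_p}{p^{1/2+i\tau}}\Big)=\prod_{p\le y}\mathrm J_0\Big(\frac{|b_p|}{\sqrt p}\Big)+O\big(e^{-m}+T^{-1/2}\big).
\]
\end{lem}

\begin{proof}
Let $D$ be the real part in the exponent, and let $D'$ be obtained by replacing the $p^{-i\tau}$ by independent uniform points of the unit circle. The product is $\EE e^{iD'}$. Distinct positive integers $n,n'\le y^j$ satisfy $|\log(n/n')|\ge y^{-j}$. Hence for $j\le2m$, expanding the power gives
\[
\EE D^j-\EE D'^j\ll(4\sqrt y)^jy^j/T\le T^{-1/2}.
\]
The moment generating function of $D'$ is dominated, coefficient by coefficient, by that of a centred Gaussian with the same variance. So $\EE D'^{2m}/(2m)!\le(m/8)^m/m!\le e^{-m}$. Taylor's theorem with remainder of order $2m$, applied to $e^{iD}$ and $e^{iD'}$, finishes the proof.
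\end{proof}

Fix an even Schwartz probability density $w$ on $\CC$ with $\widehat w$ supported in the unit disc, and put $w_\Delta(z)=\Delta^{-2}w(z/\Delta)$. Note that
\begin{equation}\label{eq:shift}
\|w_\Delta(\cdot-z)-w_\Delta\|_1\ll|z|/\Delta,\qquad\|G_T(\cdot-z)-G_T\|_1\ll|z|/\sqrt L.
\end{equation}

\begin{lem}\label{lem:coarse}
For all sufficiently large fixed $\Delta$,
\[
\limsup_{T\to\infty}\|\mu_T*w_\Delta-G_T\|_1\ll\Delta^{-1/2}.
\]
\end{lem}

\begin{proof}
We first show that, for a large absolute constant $\Delta_0$ and all large $T$,
\begin{equation}\label{eq:double}
\|\mu_T*(w_\Delta-w_{2\Delta})\|_1\ll\Delta^{-1/2}\qquad\text{uniformly for }\Delta_0\le\Delta\le(L/2)^{1/4}.
\end{equation}
Put $k=w_\Delta-w_{2\Delta}$ and
\[
V=\Delta^4,\qquad m=\lceil V^2\rceil,\qquad y=T^{1/(8m)},\qquad\log y_0=e^{-V}\log y,\qquad\lambda=\frac1{\log y_0}.
\]
Since $V\le L/2$, the number $y_0$ tends to infinity with $T$, uniformly in $\Delta$. Let $Q=P_y-P_{y_0}$. For $0\le s\le1$, \eqref{eq:selberg} and the mean value theorem give $\EE|Q(\tau+s\lambda)|^2\ll V$ and
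\[
\EE\big|\Lambda(\tau+s\lambda)-P_{y_0}(\tau)-Q(\tau+s\lambda)\big|^2\ll\log m+\lambda^2\sum_{p\le y_0}\frac{\log^2p}p\ll\log\Delta.
\]
In $(\mu_T*k)(z)=\EE\,k(z-\Lambda(\tau))$, replace $\tau$ by $\tau+s\lambda$, insert this approximation using \eqref{eq:shift}, and average over $s$. The term $P_{y_0}(\tau)$ is then only a translation, and we obtain
\begin{equation}\label{eq:frozen}
\|\mu_T*k\|_1\le\EE\|\nu*k\|_1+O\Big(\frac{\sqrt{\log\Delta}}\Delta+\frac1T\Big),\qquad\nu=\int_0^1\delta_{Q(\tau+s\lambda)}\der s.
\end{equation}

Let $|\omega|\le1$, and write $\EE|\widehat\nu(\omega)|^2$ as a double integral over $s,s'\in[0,1]$. The integrand is the expectation in Lemma~\ref{lem:primes}, with
\[
b_p=\overline\omega\,\big(p^{-is\lambda}-p^{-is'\lambda}\big)\one_{p>y_0}.
\]
That lemma applies because $\sum|b_p|^2/p\le4V+1\le m/2$. Suppose that $|s-s'|\ge e^{-V/2}$, and put $\delta=|s-s'|\lambda$ and $\log y_1=e^{V/2}\log y_0$. Then $1/\log y_1\le\delta\le1$, so the prime number theorem gives $\sum_{y_1<p\le y}\cos(\delta\log p)/p=O(1)$. Consequently
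\[
\sum_{p\le y}\frac{|b_p|^2}p\ge2|\omega|^2\sum_{y_1<p\le y}\frac{1-\cos(\delta\log p)}p=|\omega|^2\big(V+O(1)\big)\ge\frac{V|\omega|^2}2.
\]
The remaining pairs $(s,s')$ have measure $O(e^{-V/2})$. Hence $\EE|\widehat\nu(\omega)|^2\ll e^{-V|\omega|^2/8}$ for $|\omega|\le1$.

The function $\widehat k$ vanishes outside the unit disc, and $\widehat k(\omega)\ll\Delta^2|\omega|^2$ because $w$ is even. Thus $\EE\|\widehat\nu\,\widehat k\|_2^2\ll\Delta^4V^{-3}=V^{-2}$. Now \eqref{eq:smoothing} with $r=V^{2/3}$ gives
\[
\EE\|\nu*k\|_1\ll r/V+V/r^2\ll V^{-1/3}.
\]
Together with \eqref{eq:frozen}, this proves \eqref{eq:double}.

Given a fixed $\Delta\ge\Delta_0$, let $\Delta_*$ be the first of $\Delta,2\Delta,4\Delta,\dots$ to exceed $(L/2)^{1/4}$. Summing \eqref{eq:double} gives $\|\mu_T*(w_\Delta-w_{\Delta_*})\|_1\ll\Delta^{-1/2}$. It remains to show that $\|\mu_T*w_{\Delta_*}-G_T\|_1\to0$.

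For this take $m=\lceil L^2\rceil$ and $y=T^{1/(8m)}$, and let $\nu$ now be the law of $P_y(\tau)$ minus $G_T$. By \eqref{eq:selberg} and \eqref{eq:shift},
\[
\|\mu_T*w_{\Delta_*}-G_T\|_1\le\|\nu*w_{\Delta_*}\|_1+O\Big(\frac{\sqrt{\log L}}{\Delta_*}+\frac{\Delta_*}{\sqrt L}\Big),
\]
and the error tends to zero. For $|\omega|\le1$, Lemma~\ref{lem:primes} gives
\[
\widehat\nu(\omega)=\prod_{p\le y}\mathrm J_0\Big(\frac{|\omega|}{\sqrt p}\Big)-e^{-L|\omega|^2/4}+O(e^{-L}).
\]
Since $\sum_{p\le y}1/p\sim L$, this is $O(e^{-L|\omega|^2/8})$, and it tends to zero at $\omega=\eta/\sqrt L$ for each fixed $\eta$. By dominated convergence, $L\|\widehat\nu\,\widehat w_{\Delta_*}\|_2^2\to0$. Then \eqref{eq:smoothing} with $r=A\sqrt L$ shows that $\limsup\|\nu*w_{\Delta_*}\|_1\ll A^{-2}$ for every $A>0$.
\end{proof}

We can now construct the coupling. Let $f\in\cE$, put $\bar f=\EE f(\cX)$, and fix $\delta>0$. For any $\Delta$,
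\[
\mu_T^f*w_\delta-\bar fG_T=\mu_T^{f-\bar f}*w_\delta+\bar f\,\mu_T*(w_\delta-w_\Delta)+\bar f\,(\mu_T*w_\Delta-G_T).
\]
Lemma~\ref{lem:fine} applies to the first two terms and Lemma~\ref{lem:coarse} to the third. Letting $T\to\infty$ and then $\Delta\to\infty$, we obtain
\begin{equation}\label{eq:joint}
\big\|\mu_T^f*w_\delta-\EE f(\cX)\,G_T\big\|_1\longrightarrow0.
\end{equation}
This remains true when $f$ is the indicator of a continuity set for the law of $\cX$. Indeed, choose $f_1\in\cE$ with $\EE|f-f_1|(\cX)$ small. The total variation of $\mu_T^f-\mu_T^{f_1}$ is at most $\EE|f-f_1|(\cX_T)$, which tends to $\EE|f-f_1|(\cX)$.

Let $\vare>0$. Partition the space of configurations into continuity sets $A_0,\dots,A_n$ such that $\PP(\cX\in A_0)<\vare$ and $A_1,\dots,A_n$ have diameter less than $\vare$. Write $\iota$ for the index of the set containing a configuration. Let $W'$ have density $w_\delta$ and be independent of $\tau$, where $\delta$ is so small that $\PP(|W'|>\vare)<\vare$. Take $\cX$ and $W_T$ independent. By \eqref{eq:joint}, the laws of
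\[
\big(\iota(\cX_T),\,\Lambda(\tau)+W'\big)\qquad\text{and}\qquad\big(\iota(\cX),\,W_T\big)
\]
are at total variation distance $o(1)$. Couple these two pairs so that they agree with probability $1-o(1)$. Then sample $(\tau,W')$ conditionally on the first pair and $(\cX,W_T)$ conditionally on the second. In this coupling, $d(\cX_T,\cX)\le\vare$ and $|\Lambda(\tau)-W_T|\le\vare$ with probability at least $1-2\vare-o(1)$.

Letting $\vare$ tend to zero sufficiently slowly proves the first assertion of Theorem~\ref{thm1}. By \eqref{eq:theta},
\[
\zeta\Big(\frac12+i\tau+\frac{iz}\ell\Big)=e^{\Lambda(\tau)-i\pi z+o(1)}\,\xi_T(z)
\]
uniformly for $|z|\le H$, so \eqref{eq:function} follows from Lemma~\ref{lem:local}.\qed

\subsection{Proof of Theorem~\ref{thm2}}

Let $Y$ be $\RE\Lambda$ or $\IM\Lambda$. Between consecutive ordinates $Y$ is real analytic and non-constant, so $Y(\tau)$ has a density $\sigma_T$. In view of Theorem~\ref{thm1}, what has to be excluded is oscillation of $\sigma_T$ at scales tending to zero. We show that
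\begin{equation}\label{eq:equi}
\lim_{\delta\to0}\ \limsup_{T\to\infty}\ \sup_{|s|\le\delta}\|\sigma_T(\cdot-s)-\sigma_T\|_1=0.
\end{equation}

Let $F:\RR\to[-1,1]$ be continuous and let $|s|\le\delta$. Put $\Phi(x)=\int_x^{x+s}F$, so that $|\Phi|\le\delta$ and $|\Phi'|\le2$. Writing $y(h)=Y(\tau+h/\ell)$, we have, uniformly in $F$ and $s$,
\begin{equation}\label{eq:phi}
\EE\big[F(Y(\tau)+s)-F(Y(\tau))\big]=\EE\int_0^1\Phi'(y(h))\der h+o(1).
\end{equation}
If $y'$ is monotone and $|y'|\ge\lambda$ on an open interval $I$ on which $y$ is smooth, then integration by parts gives
\begin{equation}\label{eq:vdc}
\Big|\int_I\Phi'(y(h))\der h\Big|=\Big|\int_I\frac{(\Phi\circ y)'}{y'}\der h\Big|\le\frac{3\delta}\lambda.
\end{equation}

For the imaginary part, between points of $\cX_T$ the derivative $y'(h)=-\theta'(\tau+h/\ell)/\ell$ is monotone and at most $-1$. So the integral in \eqref{eq:phi} has modulus at most $3\delta(1+\cX_T[0,1])$, whose mean is $O(\delta)$.

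For the real part, away from the zeros of $\xi_T$,
\[
-y''=\frac{(\xi_T')^2-\xi_T\xi_T''}{\xi_T^2}.
\]
The continuous function $(\xi')^2-\xi\xi''$ is almost surely positive on $[0,1]$. Indeed, it equals $\xi(h)^2\sum_{x\in\cX}(h-x)^{-2}$ away from the zeros of $\xi$, and it equals $(\xi')^2$ at those zeros, which are simple. By Lemma~\ref{lem:local} and Cauchy's formula, $\xi_T$ and its derivatives converge to those of $\xi$ in probability, uniformly on $[0,1]$. So for each $\vare>0$ there is $B\ge1$ such that, for large $T$, the following holds with probability at least $1-\vare$: the function $\xi_T$ has at most $B$ zeros in $[0,1]$, and $y''\le-1/B$ on the rest of $[0,1]$.

On this event, consider one of the at most $B+1$ intervals into which the zeros divide $[0,1]$. The part on which $|y'|<\sqrt\delta$ has length at most $2B\sqrt\delta$. The remainder consists of at most two intervals, to which \eqref{eq:vdc} applies with $\lambda=\sqrt\delta$. Hence \eqref{eq:phi} is $O(B^2\sqrt\delta+\vare)+o(1)$. Taking the supremum over $F$ proves \eqref{eq:equi} in both cases.

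Finally, let $k$ be a smooth probability density supported in $[-\delta,\delta]$, and let $\varphi_T$ be the density of $\cN(0,L/2)$. Then
\[
\|\sigma_T-\varphi_T\|_1\le\|\sigma_T-\sigma_T*k\|_1+\|(\sigma_T-\varphi_T)*k\|_1+\|\varphi_T*k-\varphi_T\|_1.
\]
The second term is $O_k(\EE\min(1,|\Lambda(\tau)-W_T|))$, which tends to zero by Theorem~\ref{thm1}. The third is $O(\delta/\sqrt L)$. By \eqref{eq:equi}, the upper limit of the first tends to zero with $\delta$. Rescaling by $\sqrt{L/2}$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm3}}

If $\alpha_\rho$ are bounded numbers attached to the zeros, then
\begin{equation}\label{eq:palm}
\frac1{T\ell}\sum_{T<\gamma\le2T}\alpha_\rho=\EE\sum_{0<x_\rho\le1}\alpha_\rho+O(1/T),
\end{equation}
because only $O(\log T)$ ordinates lie within distance $1$ of $T$ or $2T$. In particular $\EE\,\cX_T(0,1]\to1=\EE\,\cX(0,1]$. The non-negative variables $\cX_T(0,1]$ also converge in law to $\cX(0,1]$, so they are uniformly integrable as $T\to\infty$.

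Work in the coupling of Theorem~\ref{thm1}. With probability tending to one, the zeros with $0<x_\rho\le1$ are regular and correspond, in order, to the points $x$ of $\cX$ in $(0,1]$, with $x_\rho-x\to0$ in probability. For a regular zero with $0<x_\rho\le1$,
\[
|\zeta'(\rho)|=|Z'(\gamma)|=\ell\,|Z(\tau)|\,|\xi_T'(x_\rho)|.
\]
Also, by \eqref{eq:lambda} and \eqref{eq:theta},
\[
\IM\log\zeta'(\rho)=\pi S(\gamma-0)+\frac\pi2=\IM\Lambda(\tau)+\pi\Big(\cX_T(0,x_\rho)+\frac12-x_\rho\Big)+o(1).
\]
Lemma~\ref{lem:local} and Cauchy's formula now give, with an error tending to zero in probability,
\begin{equation}\label{eq:derivative}
\log\zeta'(\rho)-L=W_T+\chi(x)+o(1),\qquad\chi(x)=\log\frac{|\xi'(x)|}{2\pi}+i\pi\Big(\cX(0,x)+\frac12-x\Big).
\end{equation}
By \eqref{eq:palm} and uniform integrability, the average in the theorem equals
\[
\EE\sum_{x\in\cX\cap(0,1]}F\big(W_T+\chi(x)\big)+o(1),
\]
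uniformly in $F$. The numbers $\chi(x)$ are almost surely finite and depend only on $\cX$, which is independent of $W_T$. Conditionally on $\cX$, \eqref{eq:shift} shows that each term has mean
\[
\EE F(W_T)+O\big(\min(1,|\chi(x)|/\sqrt L)\big).
\]
Dominated convergence proves the first assertion.

Taking $F=1$ shows that almost all zeros are regular. For the second assertion, apply the first to suitable constant multiples of the real and imaginary parts of
\[
z\longmapsto\exp\big(i\langle\eta,z\rangle/\sqrt L+ij\IM z\big),\qquad\eta\in\CC,\ j\in\ZZ.
\]
The mean of this function at $W_T$ equals $e^{-|\eta|^2/4}$ if $j=0$, and tends to zero otherwise.\qed

\subsection{Proof of Theorems~\ref{thm4} and~\ref{thm5}}

We begin with Theorem~\ref{thm4}(i). By \eqref{eq:lambda}, for $h>0$ we have almost surely
\[
\sgn Z(\tau+h/\ell)=(-1)^{\cX_T(0,h]}\sgn Z(\tau).
\]
Lemma~\ref{lem:decay}, with $\omega=i$ and $f_1=f_2=1$, gives $\EE(-1)^{\cX(0,h]}\ll h^{-b}$ for some $b\in(0,1/2]$. So for fixed $H\ge1$,
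\begin{equation}\label{eq:sign}
\lim_{T\to\infty}\EE\Big|\frac1H\int_0^H\sgn Z(\tau+h/\ell)\der h\Big|^2=\frac2{H^2}\iint_{0<h<h'<H}\EE(-1)^{\cX(h,h']}\der h\der h'\ll H^{-b}.
\end{equation}
Cut $[\tau,\tau+U]$ into intervals of length $H/\ell$ and a remainder, which forms a proportion $o(1)$ of the whole. Shifting $\tau$ by at most $U=o(T)$ changes its law by $o(1)$ in total variation, so \eqref{eq:sign} applies uniformly to these intervals. Since $H$ is arbitrary,
\[
\EE\Big|\frac1U\int_\tau^{\tau+U}\sgn Z(t)\der t\Big|\longrightarrow0.
\]
This is the statement on short intervals. It also implies that $\EE\sgn Z(\tau)\to0$, which completes (i).

For the other statements we use shifted Gram points, as in~\cite{kst11,les15}. Write $a=|a|e^{i\phi}$, and for the rest of the proof define $g_j$, for large $j$, by $\theta(g_j)=\pi j-\phi$. The ordinary Gram points are the case $a=1$. Consecutive points in $[T,2T]$ are $(1+o(1))/\ell$ apart. So the proportion of $g_j\in(T,2T]$ with a given property is, up to $o(1)$, the probability that the first such point $g$ after $\tau$ has that property.

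In the coupling of Theorem~\ref{thm1}, write
\[
\IM W_T-\phi=\pi(n+s),\qquad n\in\ZZ,\quad0\le s<1.
\]
As $T\to\infty$, the variables $\RE W_T/\sqrt{L/2}$, $(-1)^n$ and $s$ converge jointly in law to a standard normal variable, a uniform sign and a uniform point of $[0,1]$, all independent. They are independent of $\cX$ for every $T$. By \eqref{eq:lambda}, the number $\theta(g)-\theta(\tau)\in(0,\pi]$ is congruent to $\IM\Lambda(\tau)-\phi$ modulo $\pi$. Since $s$ is unlikely to be near $0$ or $1$, \eqref{eq:theta} shows that $\ell(g-\tau)-s\to0$ in probability. Then \eqref{eq:function} gives
\begin{equation}\label{eq:gram}
e^{-i\phi}\zeta(1/2+ig)=(-1)^ne^{\RE W_T}\big(\xi(s)+o(1)\big),
\end{equation}
again in probability. The left side is real, and equals $(-1)^jZ(g_j)$ when $g=g_j$.

The variables $\log|\xi(s)|$ are tight, and $(-1)^n$ is asymptotically a uniform sign independent of $\xi(s)$ and $\RE W_T$. Hence \eqref{eq:gram} is positive with probability $1/2+o(1)$. Also, with probability tending to one, the number of ordinates between $g$ and the next shifted Gram point is $\cX(s,s+1]$. By independence and stationarity, this count has the law of $\cX(0,1]$. This proves Theorem~\ref{thm4}(ii).

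Since $|\RE W_T|\to\infty$ in probability and both signs are equally likely, \eqref{eq:gram} also gives
\begin{equation}\label{eq:quarter}
\begin{aligned}
\#\{T<g_j\le2T:\ \zeta(1/2+ig_j)/a>1\}&=(1/4+o(1))\,T\ell,\\
\#\{T<g_j\le2T:\ \zeta(1/2+ig_j)/a=1\}&=o(T\ell).
\end{aligned}
\end{equation}
To pass to $a$-points, consider the curve
\[
C(t)=\frac{\zeta(1/2+it)}a-1=\frac{Z(t)}{|a|}e^{-i(\theta(t)+\phi)}-1,\qquad T\le t\le2T.
\]
It can meet the ray $[0,\infty)$ only at a point $t=g_j$, and at any such meeting
\[
\IM C'(g_j)=-\theta'(g_j)\big(1+C(g_j)\big)<0.
\]
Thus every crossing of the open ray is transversal and clockwise. Moreover, the $a$-points on this part of the critical line are simple, and by \eqref{eq:quarter} they number $o(T\ell)$.

Apply the argument principle to $\zeta/a-1$ on the rectangle $[1/2,\sigma_0]\times[T,2T]$, where $\sigma_0$ is a large constant depending on $a$, beyond which there are no $a$-points. Move the horizontal sides slightly if they contain an $a$-point. Indent the left side by small semicircles, so as to exclude the $a$-points on the line. The variation of the argument is $O(T)$ on the right side, by the Dirichlet series. It is $O(\log T)$ on the horizontal sides, by the usual application of Jensen's formula~\cite[Section 9.4]{tit86}.

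The left side is traversed downwards. Its contribution is therefore $2\pi$ times the number of crossings of $(0,\infty)$ by $C$, with an error of $O(1)$ together with $O(1)$ for each indentation. By \eqref{eq:quarter},
\begin{equation}\label{eq:right}
\#\{T<\gamma_a\le2T:\ \beta_a>1/2\}=(1/4+o(1))\,T\ell.
\end{equation}
There are $(1+o(1))T\ell$ $a$-points in all, so the first assertion of Theorem~\ref{thm5} follows.

It remains to prove \eqref{eq:distance}. Let $\vare>0$. By \eqref{eq:function}, \eqref{eq:palm}, \eqref{eq:derivative} and uniform integrability, there is $B$ with the following property. For large $T$, all but $\vare T\ell$ of the zeros with $T<\gamma\le2T$ are regular, have no other ordinate within $1/(B\log T)$, and satisfy
\[
\sup_{|z|\le1}\Big|\zeta\Big(\rho+\frac z{\log T}\Big)\Big|\le B\,\frac{|\zeta'(\rho)|}{\log T}.
\]
For such a zero,
\[
\zeta\Big(\rho+\frac z{\log T}\Big)=\frac{\zeta'(\rho)}{\log T}\big(z+O(B|z|^2)\big),\qquad|z|\le\frac12.
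\]
If in addition $|\zeta'(\rho)|\ge L\log T$, then Rouch\'e's theorem gives an $a$-point at $\rho+(1+o(1))a/\zeta'(\rho)$, and distinct zeros give distinct $a$-points. This $a$-point satisfies
\[
\Big(\beta_a-\frac12\Big)\log T=\frac{|a|\log T}{|\zeta'(\rho)|}\Big(\cos\big(\phi-\arg\zeta'(\rho)\big)+o(1)\Big).
\]
We now apply the second assertion of Theorem~\ref{thm3} and let $\vare\to0$. For every fixed open interval $I\subset(0,\infty)$, this shows that the number of $a$-points with $T<\gamma_a\le2T$, $\beta_a>1/2$ and
\[
-\frac{\log\big((\beta_a-1/2)\log T\big)}{\sqrt{L/2}}\in I
\]
is at least
\[
\Big(\frac12\int_Ie^{-x^2/2}\frac{\der x}{\sqrt{2\pi}}+o(1)\Big)T\ell.
\]
The lower bounds for $I=(0,y)$ and $I=(y,\infty)$ add up to the total \eqref{eq:right}. Both are therefore asymptotic equalities, and the second is \eqref{eq:distance}.\qed

\end{document}
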